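\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\f}[1]{\textit{#1}}
\newcommand{\pts}{\mathit{pts}}
\newcommand{\wts}{\mathit{wts}}
\newcommand{\rts}{\mathit{rts}}
\newcommand{\mts}{\mathit{mts}}
\newcommand{\name}{\mathit{name}}
\newcommand{\mname}{\mathit{mname}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\pin}{\mathit{pin}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\recall}{\mathit{recall}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\ts}{\mathrm{ts}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Proof of Correctness for Tardis with Bounded Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing correctness proofs for the Tardis cache coherence protocol
assume that timestamps never overflow. We remove this assumption by giving a
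finite-state version of Tardis that keeps $\log_2 N+O(1)$ bits of metadata
per cacheline for $N$ processors. It adds one central table of $O(N\log N)$
bits and uses no broadcast, sharer list or global reset. We prove that it is
sequentially consistent for executions of any length on an unordered network,
and that under weak fairness every request completes. The storage per
cacheline is optimal up to an additive constant among protocols in which idle
readers are not invalidated and a lease can survive a miss that is decided
from the metadata of the requested line alone.
\end{abstract}

\section{Introduction} \label{sec:intro}

Tardis~\cite{tardis} keeps caches coherent with leases in logical time. A
writer leaves the readers' copies in place and takes a timestamp beyond their
leases. A cacheline therefore needs an owner ID and two timestamps, where a
full-map directory needs one bit for each of the $N$ processors. Yu,
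Vijayaraghavan and Devadas~\cite{proof} proved that Tardis implements
\emph{Sequential Consistency} (SC) and that, with FIFO buffers, some pending
request always completes. Tardis~2.0~\cite{tardis2} extended the consistency
proof to Total Store Order (TSO).

Both proofs treat timestamps as unbounded integers. The storage they justify
for an execution of $T$ operations thus grows with $\log T$. Timestamp
compression~\cite{tardis} moves the high bits to a base register, which again
must never overflow. Letting timestamps wrap around is unsafe, because a cache
may be idle for arbitrarily long and then mistake an expired lease for a valid
one. Resetting all caches would bring back the broadcast that Tardis was
designed to avoid. The progress guarantee is limited as well: the rules
of~\cite{proof} allow an individual request to starve.

In this paper we define \emph{Bounded Tardis}, which has finitely many states,
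and prove a stronger correctness theorem for it. Logical time is divided into
epochs whose names come from a pool of as few as $N+1$ names. A central epoch
manager records one name per processor and only answers queries. Each
cacheline needs $\log_2N+O(1)$ bits of metadata. With in-order commit
processors, every execution is sequentially consistent, regardless of its
length and of the order in which messages arrive (Theorem~\ref{thm:sc}). Under
weak fairness \emph{every} request completes. If each transition takes at most
one time unit, a request completes within $8N+5$ units of reaching the head of
its processor's buffer (Theorem~\ref{thm:live}). An idle cache that owns no
line need not take part, however many epochs pass.

We also determine what boundedness costs. Suppose that the data fit in the L2,
and that cache sizes, lease lengths and timestamp self-increments are
polynomial in $N$. Then for any fixed $c$, $O(\log N)$ bits per line reduce
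the amortized number of manager queries and discarded copies to $N^{-c}$ per
request (Theorem~\ref{thm:cost}). In the other direction, $\log_2(N-1)$ bits
are necessary if idle readers are not invalidated and a lease can survive a
miss decided from the requested line's metadata alone
(Theorem~\ref{thm:lower}). This holds even with a single writer.

Recycling labels that nobody holds is a classical
technique~\cite{dwork,michael,aba}. The obstacle here is that old names remain
in arbitrarily many cachelines and messages, and nobody tracks them. Our proof
shows that they need not be tracked. If the name on the up-to-date copy of a
line is reused, that copy merely moves forward in logical time. Only leases
must be protected from reuse, and all leases of one cache carry the same name.

Section~\ref{sec:protocol} specifies the protocol. We prove consistency in
Section~\ref{sec:proof} and progress in Section~\ref{sec:live}, and study
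storage and overhead in Section~\ref{sec:cost}. Section~\ref{sec:ext} adds
relaxed consistency models, including TSO, and main memory.
Sections~\ref{sec:related} and~\ref{sec:conclusion} contain related work and
conclusions.

\section{Bounded Tardis Coherence Protocol} \label{sec:protocol}

We describe the system in Section~\ref{sec:system}, its state in
Section~\ref{sec:components} and its transitions in Section~\ref{sec:rules}.
Where possible we keep the terminology of~\cite{proof}.

\subsection{System Description} \label{sec:system}

There are $N$ processors. Processor $i$ passes loads and stores to its private
L1 cache through a finite FIFO buffer \f{mRq} and accepts responses
immediately. The shared L2 is divided into any number of banks, and each of
the $A$ addresses has a home bank. Until Section~\ref{sec:mem}, all addresses
fit in the L2.

Messages are neither lost nor duplicated, but they may be delayed and
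reordered arbitrarily, even when they concern the same address. A bank places
arriving requests in a FIFO queue \f{c2pRq}. It has a one-entry buffer for
outgoing write back requests, which is freed when the recipient consumes the
message. An \emph{execution} is a finite or infinite sequence of atomic
transitions. The position of a transition in it is its \emph{physical time}.

\subsection{System Components} \label{sec:components}

The protocol has integer parameters $P\ge N+1$ and $W\ge1$. A \emph{name} is
an element of $\{0,\dots,P-1\}$ and an \emph{offset} is an element of
$\{0,\dots,W\}$. A \emph{block} for an address consists of a data value and a
\emph{stamp} $(\name,\wts,\rts)$, where $\wts\le\rts$ are offsets.
Table~\ref{tab:components} lists the components.

\begin{table}[ht]
\caption{System components.} \label{tab:components}
\begin{center}\footnotesize
\begin{tabular}{|l|p{4.4in}|}
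\hline
Component & Contents \\ \hline
L1 line & state $I$, or state $S$ or $M$ with a block \\ \hline
Registers of L1 $i$ & a name $\name_i$, an offset $\pts_i$, bits $\wait_i$ and $\recall_i$ \\ \hline
L2 line & state $S$ with a block, or state $M$ with an \f{owner} and a bit \f{busy} \\ \hline
Epoch manager & names $\cur$ and $\pin[1],\dots,\pin[N]$ \\ \hline
L1 to bank & \f{Get}$(i,\f{type},a,\name,\pts)$, \f{WBRp}(block) \\ \hline
Bank to L1 & \f{ToS}(block), \f{ToM}(block), \f{WBRq}$(a)$ \\ \hline
L1 to manager and back & \f{Sync}$(i,x)$ with $x$ a name or $\bot$, \f{SyncRp}$(n)$ with $n$ a name \\ \hline
\end{tabular}
\end{center}
\end{table}

An L2 line never needs a name and an owner together, so they share a field.
Apart from its address tag and data, every line thus takes at most
\begin{equation} \label{eq:bits}
\lceil\log_2P\rceil+2\lceil\log_2(W+1)\rceil+2
\end{equation}
bits. This is $\log_2N+O(1)$ for $P=N+1$ and constant $W$. The manager takes
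$(N+1)\lceil\log_2P\rceil$ bits in total. A name is \emph{pinned} if it equals
some $\pin[i]$.

Initially the L1 lines are in $I$, the L2 lines are in $S$, all names and
offsets are $0$, all bits are false and no messages exist.

\subsection{Protocol Specification} \label{sec:rules}

Consider L1 $i$. Let $a$ be the address of the request at the head of \f{mRq},
and let $B$ be the L1 line for $a$. We say that $i$ \emph{waits on} $a$ when
$\wait_i$ is set. The request is \emph{ready} if $B$ is valid,
$B.\name=\name_i$, and one of the following holds:
\begin{itemize}
\setlength\itemsep{0em}
\item it is a load and $B$ is in $M$;
\item it is a load, $B$ is in $S$ and $\pts_i\le B.\rts$;
\item it is a store, $B$ is in $M$ and $B.\rts<W$.
\end{itemize}
Tables~\ref{tab:l1} and~\ref{tab:l2} give the rules. A rule triggered by a
message consumes that message. The L1 rules use four procedures.

\textbf{perform.} A load sets $\pts_i\coloneqq\max(\pts_i,B.\wts)$ and returns
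the data of $B$. If $B$ is in $M$, it then sets
$B.\rts\coloneqq\max(B.\rts,\pts_i)$. A store sets
$\pts_i\coloneqq\max(\pts_i,B.\rts+1)$, writes its value to $B$, and sets
$B.\wts$ and $B.\rts$ to $\pts_i$. The request leaves \f{mRq}.

\textbf{writeback}$(B')$, for a line $B'$ in $M$. Send its block to the home
bank in a \f{WBRp}. The line goes to $S$ if $B'.\name=\name_i$, and to $I$
otherwise.

\textbf{finish.} Call perform. If $\recall_i$ is set and $B$ is in $M$, call
writeback$(B)$. Clear $\wait_i$ and $\recall_i$.

\textbf{sync.} Set $\wait_i$ and send \f{Sync}$(i,x)$. Here $x=B.\name$ if the
request is a store and $B.\rts=W$, and $x=\bot$ otherwise.

\begin{table}[ht]
\caption{Transition rules for L1 $i$.} \label{tab:l1}
\begin{center}\footnotesize
\begin{tabular}{|p{2.3in}|p{3.7in}|}
\hline
Rule and condition & Action \\ \hline
\textbf{Request} \newline \f{mRq} is nonempty and $\neg\wait_i$
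& If the request is ready, finish. \newline
Otherwise, if $B$ is in $M$, sync. \newline
Otherwise put $B$ in $I$, set $\wait_i$ and send
\f{Get}$(i,\f{type},a,\name_i,\pts_i)$. \\ \hline
\textbf{L2Resp} \newline a \f{ToS} or \f{ToM} arrives
& Install its block as $B$, in state $S$ or $M$ respectively. \newline
If the request is ready, finish. Otherwise sync. \\ \hline
\textbf{SyncResp} \newline \f{SyncRp}$(n)$ arrives
& If $n\ne\name_i$: $\name_i\coloneqq n$, $\pts_i\coloneqq0$, and all $S$
lines go to $I$. \newline
If $B.\name\ne n$: \emph{rename} $B$, that is, give it the stamp $(n,0,0)$.
\newline Then finish. \\ \hline
\textbf{WriteBackReq} \newline \f{WBRq}$(a')$ arrives
& If $i$ waits on $a'$, set $\recall_i$. \newline
Otherwise, if the line $B'$ for $a'$ is in $M$, writeback$(B')$. \\ \hline
\textbf{Downgrade} (optional) \newline $i$ does not wait on the address of $B'$
& If $B'$ is in $M$, writeback$(B')$. Otherwise put $B'$ in $I$. \\ \hline
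\end{tabular}
\end{center}
\end{table}

\begin{table}[ht]
\caption{Transition rules for a bank and for the manager. The head of
\f{c2pRq} is \f{Get}$(i,\f{type},a,n,p)$, and $D$ is the L2 line for $a$.}
\label{tab:l2}
\begin{center}\footnotesize
\begin{tabular}{|p{2.5in}|p{3.5in}|}
\hline
Rule and condition & Action \\ \hline
\textbf{Enqueue} \newline a \f{Get} arrives & Append it to \f{c2pRq}. \\ \hline
\textbf{ShReq\_S} \newline $D$ is in $S$, \f{type} is load, and $D.\name=n$
& Choose any $r$ with $\max(D.\rts,p)\le r\le W$ and set $D.\rts\coloneqq r$.
\newline Send a copy of the block to $i$ in a \f{ToS}. Dequeue. \\ \hline
\textbf{ExReq\_S} \newline $D$ is in $S$, and \f{type} is store or $D.\name\ne n$
& Send the block to $i$ in a \f{ToM}. Dequeue. \newline
Put $D$ in $M$ with owner $i$ and \f{busy} false. \\ \hline
\textbf{Req\_M} \newline $D$ is in $M$, $\neg\f{busy}$, the \f{WBRq} buffer is free
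& Send \f{WBRq}$(a)$ to the owner and set \f{busy}. \\ \hline
\textbf{WriteBackResp} \newline a \f{WBRp} arrives
& Install its block in the L2 line for its address, in state $S$. \\ \hline\hline
\textbf{SyncReq} (manager) \newline \f{Sync}$(i,x)$ arrives
& If $x=\cur$, \emph{open an epoch}: advance $\cur$ to the next unpinned name
in cyclic order. \newline
In either case set $\pin[i]\coloneqq\cur$ and send \f{SyncRp}$(\cur)$ to $i$.
\\ \hline
\end{tabular}
\end{center}
\end{table}

A full L1 makes room for a miss by downgrading another line to $I$ as part of
\f{Request}. The processor may set $\pts_i$ to any offset, except while its L1
is waiting for a load. This models the timestamp supplied with a request
in~\cite{proof}, as well as the self-increments of~\cite{tardis}.

Offsets are compared only under equal names, and nobody tries to decide which
of two names is newer. A bank that sees different names hands over the line,
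even for a load. The L1 then asks for the current name \emph{while it holds
the line}, so the answer cannot be older than any lease on that line.

If $W=\infty$, no \f{Sync} is ever sent and the timestamp rules are those of
Tardis. The remaining differences from~\cite{proof} serve progress: a response
and the operation it enables form one transition, and a write back request
that arrives too early is remembered in $\recall_i$.

\section{Proof of Correctness} \label{sec:proof}

Section~\ref{sec:sc} derives sequential consistency from three invariants. We
prove them with the basic lemmas of Section~\ref{sec:basic} and the timestamp
lemmas of Section~\ref{sec:ts}.

The following quantities appear only in the proof. Number the epochs
$0,1,2,\dots$ in the order in which they are opened, starting with the initial
epoch. The name of an epoch is the value of $\cur$ during it. For a name $n$
that has been used, let $\ep(n)$ be the number of the \emph{latest} epoch so
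far with name $n$. Thus $\ep(n)$ never decreases, and $\ep(n)<\ep(\cur)$ for
$n\ne\cur$. Let $e_i$ be the epoch whose name the manager sent in the last
\f{SyncRp} received by L1 $i$; initially $e_i=0$.

A \emph{timestamp} is a pair (epoch number, offset), ordered
lexicographically. The timestamp $\ts(X)$ of an operation of L1 $i$ is
$(e_i,\pts_i)$ at the end of perform. Initial values are regarded as written
before the execution by stores with timestamp $(0,0)$. We write $<_{ts}$,
$<_{pt}$ and $<_p$ for timestamp order, physical order and program order.

\subsection{Sequential Consistency} \label{sec:sc}

\begin{definition}[Sequential Consistency~\cite{lamport,sorin}] \label{def:sc}
An execution is sequentially consistent if some total order $<_m$ on its
operations satisfies the following rules.

\textbf{Rule 1:} $X<_pY$ implies $X<_mY$.

\textbf{Rule 2:} A load returns the value of the last store to its address
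that precedes it in $<_m$.
\end{definition}

\begin{theorem}[Invariants] \label{thm:inv}
For all $P\ge N+1$ and $W\ge1$, every load $L$ in an execution of Bounded
Tardis can be assigned a store to the same address, its \emph{source}, whose
value it returns, so that the following hold.

\textbf{Invariant 1:} For stores $S,S'$ to one address, $S<_{pt}S'$ implies
$S<_{ts}S'$.

\textbf{Invariant 2:} If $S$ is the source of $L$, then $S<_{pt}L$ and
$S\le_{ts}L$. Also $L<_{ts}S'$ for every store $S'$ to that address with
$S<_{pt}S'$.

\textbf{Invariant 3:} If an L1 performs a store $S$ and later a load $L$ to
the same address, the source of $L$ is $S$ or a physically later store.
\end{theorem}

We use the processor model and memory order of~\cite{proof}, with pairs in
place of integer timestamps.

\begin{definition}[In-order Commit Processor]
An in-order commit processor submits its operations in program order and never
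lowers $\pts_i$ itself.
\end{definition}

\begin{definition}[Global Memory Order] \label{def:order}
$X<_mY$ if $X<_{ts}Y$, or if $X=_{ts}Y$ and $X<_{pt}Y$.
\end{definition}

\begin{theorem}[SC with Bounded Timestamps] \label{thm:sc}
For all $P\ge N+1$ and $W\ge1$, Bounded Tardis has finitely many reachable
states, and with in-order commit processors all of its executions are
sequentially consistent. In particular, $\log_2N+O(1)$ bits of metadata per
cacheline and a manager of $O(N\log N)$ bits suffice.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:wait} and~\ref{lem:clean} below, all fields stay in range,
and there is at most one \f{WBRp} per address, one \f{WBRq} per bank and one
other message per L1. Data values are words of fixed size, so the state space
is finite.

The only transition that lowers $\pts_i$ is a change of $\name_i$. By
Lemma~\ref{lem:pin}, it increases $e_i$, and $e_i$ changes in no other way.
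Hence $(e_i,\pts_i)$ never decreases. So $X<_pY$ gives $X\le_{ts}Y$ and
$X<_{pt}Y$, which proves Rule~1.

Let $S$ be the source of $L$. By Invariant~2, $S<_mL$, and all physically
later stores to the address follow $L$ in $<_m$. By Invariant~1, all
physically earlier ones precede $S$. This proves Rule~2.
\end{proof}

\subsection{Basic Lemmas} \label{sec:basic}

\begin{lemma} \label{lem:wait}
If $\wait_i$ is false, no \f{Get}, \f{ToS}, \f{ToM}, \f{Sync} or \f{SyncRp} of
L1 $i$ exists. If it is true, exactly one exists, in transit or in a queue,
and it belongs to the head request. In the first three cases $B$ is in $I$. In
the last two, $B$ is in $M$ and has not changed since the \f{Sync} was sent.
Moreover, only ready requests are performed, all offsets stay in range, and
the manager can always open an epoch.
\end{lemma}

\begin{proof}
We use induction on the execution. At most $N<P$ names are pinned, so an
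unpinned name exists. The name $\cur$ is always pinned, so the reply to
\f{Sync}$(i,x)$ never carries $x$.

\f{Request} creates one of the listed messages exactly when it sets $\wait_i$.
A rule that removes such a message either replaces it by the next one or calls
finish. While $i$ waits, \f{Downgrade} and \f{WriteBackReq} leave $B$ alone.

A \f{ToS} carries the name of the \f{Get} it answers and an $\rts$ at least
the offset in that \f{Get}. Neither $\name_i$ nor $\pts_i$ has changed
meanwhile, so the load is ready. Hence sync is called only with $B$ in $M$.

When \f{SyncResp} calls finish, $B$ is in $M$ and is named $\name_i$. If the
request is a store and $B.\rts$ was $W$, the reply differs from the old name
of $B$, so $B$ has been renamed and $B.\rts=0<W$. The request is therefore
ready. Finally, performing a ready request, renaming and \f{ShReq\_S} all
preserve $\wts\le\rts\le W$ and $\pts_i\le W$.
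\end{proof}

\begin{definition}[Clean Block and Snapshot~\cite{proof,tardis2}]
A block is \emph{clean} if it is held by an L2 line in $S$, an L1 line in $M$,
a \f{ToM} or a \f{WBRp}. A block held by a \f{ToS} or by an L1 line in $S$ is
a \emph{snapshot}.
\end{definition}

\begin{lemma} \label{lem:clean}
Each address has exactly one clean block. If its L2 line is in $M$ with owner
$o$, that block is in a \f{ToM} to $o$, in L1 $o$, or in a \f{WBRp} from $o$.
\end{lemma}

\begin{proof}
Initially the clean block is in the L2. It is moved to a \f{ToM} by
\f{ExReq\_S}, which records the recipient as owner. It is then moved to that
L1 by \f{L2Resp}, to a \f{WBRp} by writeback, and back to the L2 by
\f{WriteBackResp}. Each move leaves no clean block behind. No other step
creates or destroys one, because \f{L2Resp} overwrites only a line in $I$
(Lemma~\ref{lem:wait}).
\end{proof}

\subsection{Timestamp Lemmas} \label{sec:ts}

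A snapshot is created as a copy of the clean block, by \f{ShReq\_S} or
writeback, and is never modified. Its \emph{epoch} $e$ is the value of
$\ep(\name)$ \emph{at its creation}, and its \emph{lease} is the interval from
$(e,\wts)$ to $(e,\rts)$. In contrast, we always interpret a clean block
through the present value of $\ep$. The first lemma shows that reuse of names
cannot affect a snapshot that is still read.

\begin{lemma} \label{lem:pin}
The following hold for every L1 $i$.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] If no \f{SyncRp} is in transit to $i$, then $\name_i=\pin[i]$ and
$e_i=\ep(\name_i)$. In particular this holds whenever $i$ performs an
operation.
\item[(b)] \f{SyncResp} increases $e_i$ if it changes $\name_i$, and leaves
$e_i$ unchanged otherwise.
\item[(c)] If $i$ performs a load on a snapshot, the epoch of the snapshot is
$e_i$.
\end{enumerate}
\end{lemma}

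\begin{proof}
A new epoch never takes a pinned name, so $\ep(n)$ is constant while $n$ is
pinned. Hence (a), which holds initially, persists until the manager handles a
\f{Sync} from $i$. By Lemma~\ref{lem:wait}, no earlier reply to $i$ is then in
transit. Let the new reply carry $n$, the name of epoch $E$. The name
$\name_i$ was still pinned when $n$ was chosen, so $\ep(\name_i)=e_i$ just
after this transition. If $n=\name_i$, then $E=e_i$. Otherwise
$E=\ep(\cur)>e_i$. This proves (b). Since $\pin[i]=n$ while the reply travels,
$\ep(n)$ is still $E$ when it arrives, and (a) holds again.

For (c), the snapshot was created with the name $\name_i$ of that moment. The
register $\name_i$ cannot change while a \f{ToS} is in transit to $i$, and any
later change would have discarded the snapshot. So $\name_i$ is constant from
the creation to the load. Suppose $\pin[i]\ne\name_i$ at some point of this
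interval. Then a reply with a different name is in transit. By
Lemma~\ref{lem:wait}, $i$ receives it before performing anything, which
changes $\name_i$, a contradiction. Thus $\name_i$ is pinned throughout,
$\ep(\name_i)$ is constant, and (c) follows from (a).
\end{proof}

Define the \emph{horizon} $H_a$ of address $a$ as the maximum of the
timestamps of all operations performed so far on its clean block and the ends
of the leases of all its snapshots created so far. The initial store counts,
so initially $H_a=(0,0)$. Discarded snapshots count too, so $H_a$ never
decreases.

\begin{lemma} \label{lem:horizon}
Let $B$ be the clean block for $a$, and let $S$ be the physically last store
to $a$ so far. Then $B$ holds the value of $S$, and
\[
\ts(S)\le(\ep(B.\name),B.\wts),\qquad H_a\le(\ep(B.\name),B.\rts).
\]
\end{lemma}

\begin{proof}
The statement holds initially. Moving the clean block does not affect it.
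Opening an epoch can only increase the right-hand sides; this is the case in
which $B.\name$ is reused. \f{ShReq\_S} does not lower $B.\rts$, and the lease
of any new snapshot ends exactly at the right-hand side of the second
inequality.

An operation performed on $B$ by L1 $i$ is ready, so $B.\name=\name_i$. By
Lemma~\ref{lem:pin}(a), its timestamp is $(\ep(B.\name),\pts_i)$. It does not
lower $B.\rts$, and it leaves $\pts_i\le B.\rts$. A store also leaves its
value in $B$ and sets $B.\wts=\pts_i$. In both cases the statement is
preserved.

It remains to consider renaming $B$ to $(n,0,0)$. Let $\sigma$ be the state
just after the manager sent the reply $n$, and let $E$ be the epoch in
$\sigma$. By Lemma~\ref{lem:wait}, the clean block has been neither changed,
used nor copied since $\sigma$. So $S$, $H_a$ and the old stamp of $B$ are the
same as in $\sigma$. In $\sigma$ we had $B.\name\ne n=\cur$, and therefore
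$\ep(B.\name)<E$. The induction hypothesis for $\sigma$ gives $H_a<(E,0)$.
Since $\ep(n)\ge E$ from $\sigma$ on,
\[
\ts(S)\le H_a<(E,0)\le(\ep(n),0),
\]
which proves both inequalities for the new stamp.
\end{proof}

\begin{proof}[Theorem~\ref{thm:inv} Proof]
A store to $a$ is performed on the clean block $B$. By
Lemma~\ref{lem:pin}(a), its timestamp is at least $(\ep(B.\name),B.\rts+1)$,
computed from the stamp before the store. So Lemma~\ref{lem:horizon} gives:
\begin{equation} \label{eq:store}
\text{a store to $a$ has a timestamp greater than all earlier values of $H_a$.}
\end{equation}
Invariant~1 follows, since $H_a$ includes the timestamps of earlier stores.

Suppose a load $L$ uses the clean block. Let its source $S$ be the last store
to $a$ before it. Lemmas~\ref{lem:pin}(a) and~\ref{lem:horizon} show that $L$
returns the value of $S$ and that $S\le_{ts}L$. After the load,
$H_a\ge\ts(L)$. Every store to $a$ after $S$ is also after $L$, so
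(\ref{eq:store}) gives Invariant~2.

Suppose instead that $L$ uses a snapshot. Let its source $S$ be the last store
to $a$ before the snapshot was created. By Lemma~\ref{lem:horizon}, the
snapshot holds the value of $S$ and its lease starts no earlier than $\ts(S)$.
The load is ready, so its offset lies between the $\wts$ and $\rts$ of the
snapshot. By Lemma~\ref{lem:pin}(c), $\ts(L)$ lies in the lease. Every store
to $a$ after $S$ follows the creation of the snapshot, so by~(\ref{eq:store})
its timestamp exceeds the end of the lease. Invariant~2 holds again.

Finally, when an L1 performs a store, its line is in $M$ and no \f{ToS} is in
transit to it. Any snapshot of that address that it reads later is created
after the store. This proves Invariant~3.
\end{proof}

\section{Starvation and Livelock Freedom} \label{sec:live}

We show that every request completes (Section~\ref{sec:starve}) and give a
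local condition under which every store eventually becomes visible
(Section~\ref{sec:visible}).

\subsection{Starvation Freedom} \label{sec:starve}

In~\cite{proof}, both rules that give up an $M$ line are disabled whenever a
hit can fire. An owner that keeps its \f{mRq} filled with stores to that line
therefore blocks all other requests for it forever. Bounded Tardis does not
have this problem.

A \emph{rule instance} is a rule together with the message or head request
that it handles. An execution is \emph{weakly fair} if no instance of a rule
other than \f{Downgrade} stays enabled forever without firing. It has
\emph{unit delays} if its transitions are assigned real times, finitely many
in each bounded interval, so that no such instance stays enabled for more than
one time unit.

\begin{theorem}[Starvation Freedom] \label{thm:live}
In a weakly fair execution, every request is performed. With unit delays, it
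is performed within $8N+5$ time units of reaching the head of \f{mRq}. An
execution with $m$ requests sends at most $6m$ messages.
\end{theorem}

This implies deadlock and livelock freedom in the sense that some pending
request is always eventually performed. Fairness asks nothing of idle readers.
Call an L1 \emph{dormant} if it has no request, is the owner of no L2 line,
and has no \f{WBRq} in transit to it. Responses go only to waiting L1s and
write back requests only to owners. A dormant L1 therefore receives no message
and need not take any step until its own next request. It may keep its
snapshots throughout.

\begin{lemma} \label{lem:head}
With unit delays, a \f{Get} leaves \f{c2pRq} within $8$ time units of reaching
its head.
\end{lemma}

\begin{proof}
Let it reach the head at time $0$, and let $D$ be the L2 line for its address
$a$. Once $D$ is in $S$, one of \f{ShReq\_S} and \f{ExReq\_S} stays enabled
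until it fires. So it suffices to show that $D$ is in $S$ by time $7$.

Suppose $D$ is in $M$ with owner $o$, and follow the execution for as long as
this lasts. At time $0$, $D$ is not busy: a line becomes busy only for a head
request, and that request leaves only after the line has returned to $S$.
\f{WriteBackReq} has no guard, so the bank's \f{WBRq} buffer is free by time
$1$. Then \f{Req\_M} fires by time $2$, and $o$ consumes the \f{WBRq} by time
$3$.

Apply Lemma~\ref{lem:clean} at that moment. If the clean block is in a
\f{WBRp}, or is in L1 $o$ and $o$ does not wait on $a$, then a \f{WBRp}
reaches the bank by time $4$. Otherwise the block is in a \f{ToM} to $o$ or in
L1 $o$, and $o$ waits on $a$. So $\recall_o$ is set. At most three
transitions, \f{L2Resp}, \f{SyncReq} and \f{SyncResp}, remain until $o$ calls
finish, and none has a guard. Hence $o$ writes the line back by time $6$, and
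$D$ is in $S$ by time $7$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:live} Proof]
Let a request reach the head of \f{mRq} at time $0$. \f{Request} fires by time
$1$. If it sends a \f{Get}, this is queued by time $2$. By
Lemma~\ref{lem:wait}, the queue holds at most $N$ requests, so by
Lemma~\ref{lem:head} the \f{Get} is answered by time $8N+2$. At most three
more transitions complete the request. If \f{Request} sends a \f{Sync}
instead, two transitions complete it. No request is retried, no matter how
many epochs are opened meanwhile.

The argument waits finitely many times, each time for one continuously enabled
rule instance. It therefore also proves completion under weak fairness.

Each request causes at most one \f{Get}, one response to it, one \f{Sync}, one
\f{SyncRp} and one \f{WBRq}. Charging each \f{WBRp} to the request that
obtained the line gives at most six messages per request.
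\end{proof}

\subsection{Visibility of Stores} \label{sec:visible}

A program can livelock even though its requests complete, by spinning forever
on an old snapshot~\cite{tardis}. Definition~\ref{def:sc} allows this, since a
store may have infinitely many predecessors in $<_m$. The next theorem shows
that nothing else can delay a store forever. An L1 can enforce its hypothesis
with a bounded counter, by discarding its snapshots after every fixed number
of operations. The proof uses the prefix-finiteness view of fairness due to
Lahav et al.~\cite{lahav}.

\begin{theorem} \label{thm:omega}
Consider an execution with in-order commit processors in which no snapshot is
read infinitely often. Then Rules~1 and~2 hold for a total order in which
every operation has finitely many predecessors. In particular, for each store,
only finitely many loads of its address have an earlier store as their source.
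\end{theorem}

\begin{proof}
Write $X\to Y$ in each of four cases: $X<_pY$; $X$ is the source of $Y$; $X$
and $Y$ are stores to one address and $X<_{pt}Y$; or $X$ is a load and $Y$ is
a store to its address that is physically later than its source. By the proof
of Theorem~\ref{thm:sc}, $X\to Y$ implies $X<_mY$. Every total order
containing $\to$ satisfies Rules~1 and~2.

Each $Y$ has finitely many $\to$-predecessors. In the first three cases
$X<_{pt}Y$. In the fourth, either $X<_{pt}Y$ or $X$ reads one of the finitely
many snapshots created before $Y$. The order $<_m$ is lexicographic on epoch,
offset and physical time, so it has no infinite descending chain. By K\"onig's
lemma, each operation has finitely many ancestors under $\to$.

Now go through the operations in physical order. For each one, append those of
its ancestors, including itself, that are not yet listed, in the order $<_m$.
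The resulting sequence contains every operation and respects $\to$.
\end{proof}

\section{Storage and Overhead} \label{sec:cost}

Correctness holds even for $W=1$, but short epochs cause frequent queries and
discard many snapshots. Section~\ref{sec:overhead} shows that logarithmically
many bits make these events rare. Section~\ref{sec:lower} shows that the
$\log_2N$ term in~(\ref{eq:bits}) is needed.

\subsection{Overhead of Epochs} \label{sec:overhead}

For $\Lambda\ge1$, call an execution \emph{$\Lambda$-bounded} if \f{ShReq\_S}
always chooses $r\le\max(D.\rts,p)+\Lambda$, and the increases that processors
themselves make to their $\pts$ total at most $\Lambda$ per request issued.

\begin{theorem} \label{thm:cost}
Let each L1 hold at most $C$ lines, and let $P\ge4N+2A$. In a
$\Lambda$-bounded execution with $m$ requests, the number of \f{SyncReq}
transitions plus the number of snapshots discarded by \f{SyncResp} is at most
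\[
\frac{4\Lambda(N+A+NC)}{W}\,m.
\]
Hence this number is at most $\delta m$ with $O(\log N)$ bits per line,
whenever $A$, $C$, $\Lambda$ and $1/\delta$ are polynomially bounded in $N$.
\end{theorem}

A load that receives a \f{ToM} because of a name mismatch goes on to send a
\f{Sync}, so the theorem also bounds the number of completed loads of this
kind. It counts events within one execution, and does not compare miss counts
with a separate run of unbounded Tardis.

Some epochs can be very short. A line left with a large offset may exhaust a
later epoch that reuses its name almost immediately. We show that this happens
in at most half of the epochs.

Say that a name is \emph{in use} if it equals some $\pin[i]$, some $\name_i$,
or the name of a clean block. At most $U=2N+A$ names are in use, and a name
comes into use only when the manager opens an epoch with it. Call an epoch
\emph{fresh} if it is epoch $0$ or its name was not in use just before it was
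opened. In the two lemmas below, assume the hypotheses of the theorem and let
$E$ be the last epoch, so that epochs $0,\dots,E-1$ have ended.

\begin{lemma} \label{lem:fresh}
At least $E/2$ of the epochs $0,\dots,E-1$ are fresh.
\end{lemma}

\begin{proof}
Divide them into consecutive groups of $2U$, the last possibly shorter. The
first $P\ge2U$ epochs take names that were never used, so the first group is
entirely fresh.

Consider the state just before a later group begins. List the first $U$ names
after $\cur$, in cyclic order, that are not in use. They exist because
$P\ge2U$. Each stays out of use until the manager reaches it. The manager
skips only pinned names, so each listed name that it reaches opens a fresh
epoch. Before reaching the last one, it makes less than a full cycle and
passes at most $U$ unlisted names. So whether or not the group exhausts the
list, at most $U$ of its epochs are not fresh.

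There are at most $E/(2U)$ groups after the first, which proves the lemma.
\end{proof}

\begin{lemma} \label{lem:epochs}
$E\le4\Lambda m/W$.
\end{lemma}

\begin{proof}
Consider a fresh epoch with name $n$. Let $h$ be the largest offset that has
appeared during it in a block or \f{Get} named $n$, or in a register $\pts_i$
with $\name_i=n$; let $h=0$ if there is none. Snapshots and \f{Get} messages
carry the name of their L1, so freshness gives $h=0$ at the start.

Renaming a block or changing $\name_i$ introduces only zero offsets, and the
rules combine offsets only under equal names. So $h$ grows only through
increases made by processors, by at most $\Lambda$ in \f{ShReq\_S}, and by at
most $1$ in a store. Over the whole execution, these amounts total at most
$2\Lambda m$.

The epoch ends only when the manager handles some \f{Sync}$(i,n)$. By
Lemma~\ref{lem:wait}, the sender then holds a block named $n$ with $\rts=W$,
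so $h=W$. Different epochs occupy disjoint intervals of physical time. Hence
at most $2\Lambda m/W$ fresh epochs have ended, and Lemma~\ref{lem:fresh}
completes the proof.
\end{proof}

\begin{proof}[Theorem~\ref{thm:cost} Proof]
By the proof of Lemma~\ref{lem:pin}(b), each change of $\pin[i]$ moves L1 $i$
to a later epoch. So at most $NE$ \f{SyncReq} transitions change a pin. Only
their replies discard snapshots, at most $C$ each.

Consider a \f{SyncReq} for \f{Sync}$(i,x)$ that leaves $\pin[i]$ unchanged. It
opens no epoch, so $x\ne\cur$ and $\cur=\name_i$. The sender's line $B$ is in
$M$ and its request is not ready. Thus $B.\name\ne\name_i$ or $x=B.\name$, and
in both cases $B.\name\ne\cur$. This is impossible in epoch $0$. The clean
block is given the name in the reply before another \f{Sync} for its address
can be sent. It keeps that name until a \f{Sync} for its address is answered
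with the name of a later epoch. So there is at most one such transition per
address and epoch, and at most $AE$ in all.

The total is at most $(N+NC+A)E$, and Lemma~\ref{lem:epochs} gives the bound.
For the last statement, take $P=4N+2A$ and
$W=\lceil4\Lambda(N+A+NC)/\delta\rceil$ in~(\ref{eq:bits}).
\end{proof}

\subsection{Lower Bound} \label{sec:lower}

A lower bound must exclude protocols that broadcast invalidations or discard
all copies on each miss, since these need no timestamps. We do so by asking
for one execution in which leases are of use.

Consider any message-passing protocol with $N\ge2$ processors and two
addresses $x$ and $y$, initially $0$. The L2 entry for $y$ consists of data
and \emph{metadata}, the latter from a set $Q$. We place no bound on the size
of messages or of any other component. A state is \emph{quiescent} if it has
no pending request or message.

\begin{definition}[Lease Property] \label{def:lease}
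A protocol has the lease property if some execution from the initial state
$\sigma_1$ passes through quiescent states $\sigma_2,\dots,\sigma_N$ such that
the following hold for $2\le i\le N$.
\begin{enumerate}
\item \emph{Idle readers are left alone.} Between $\sigma_{i-1}$ and
$\sigma_i$, the L1s $2,\dots,i-1$ take no step. The only stores in this
interval are $x\coloneqq i$ followed by $y\coloneqq i$, both by processor $1$.
In $\sigma_i$, the entry for $y$ holds the data $i$.
\item \emph{A lease survives a miss.} From $\sigma_i$, processor $i$ can load
$y$ and then $x$ by transitions that involve only its L1 and the entry for
$y$. The first load returns the data of the entry, and the second returns the
value $i$ from the L1. The same is true if the data of the entry is replaced
by any other value and its metadata is kept.
\end{enumerate}
\end{definition}

If a protocol consults further state to serve this miss, that state must be
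counted in $Q$. Bounded Tardis consults only the line, so for it $Q$ is the
metadata of one cacheline.

\begin{theorem} \label{thm:lower}
Every sequentially consistent protocol with the lease property has
$|Q|\ge N-1$. Bounded Tardis has the lease property for all $P\ge N+1$ and
$W\ge1$, provided an L1 can hold two lines. Among such protocols, the minimum
metadata per line is therefore $\log_2N+O(1)$ bits.
\end{theorem}

\begin{proof}
We use a pigeonhole argument of the kind known for ABA detection and signal
detection~\cite{aba,signal}. Suppose the metadata is equal in $\sigma_i$ and
$\sigma_j$, where $2\le i<j$. L1 $i$ takes no step between these states. So
from $\sigma_j$, processor $i$ can load $j$ from $y$ and then $i$ from $x$.
Under SC, its load of $x$ follows its load of $y$, which follows
$y\coloneqq j$, which follows $x\coloneqq j$. The last of these is the final
store to $x$, so the load of $x$ must return $j$. This contradiction shows
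that the $N-1$ metadata values are distinct.

For Bounded Tardis, we construct $\sigma_i$ from $\sigma_{i-1}$, keeping the
L1s $2,\dots,i-1$ dormant. We let the system become quiescent after each
action. Processor $1$ first performs its two stores. Processor $i$ then makes
passes, each of which downgrades both its lines to $I$, loads $x$ and loads
$y$. Loads open no epoch, so $\name_i$ changes at most once. Stop after the
first pass in which it does not change. Now both clean blocks are named
$\name_i$, each is in the L2 or in L1 $i$, and $\pts_i$ is at least the $\wts$
of $y$.

L1 $i$ again downgrades both lines to $I$ and loads $x$. It obtains a snapshot
with $\pts_i\le\rts$ and is then dormant. Let this state be $\sigma_i$. From
here, a load of $y$ is answered by \f{ShReq\_S} and does not change $\pts_i$,
so a following load of $x$ is ready. No rule inspects data values.
\end{proof}

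\section{Relaxed Consistency and Main Memory} \label{sec:ext}

The invariants also give bounded versions of two known extensions of Tardis.

\subsection{Relaxed Consistency} \label{sec:relaxed}

Let a memory model specify a subrelation $<_{pp}$ of $<_p$, the preserved
program order, which orders at least the stores of a processor to one address.
Fences are represented by the pairs that they add to it. The model requires a
total order $<_m$ containing $<_{pp}$ in which each load $L$ returns the value
of the $<_m$-last store $S$ to its address such that $S<_mL$ or $S<_pL$. TSO
and Partial Store Order have this form~\cite{sorin,tardis2}.

A processor may now submit requests out of program order. It may also
\emph{forward} the value of one of its stores to a load without submitting the
load. A forwarded load is an event with its own physical time and a timestamp
$(e_i,t)$, where the processor chooses the offset $t$. We consider executions
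in which every buffered store is eventually performed.

\begin{definition}[Relaxed Processor] \label{def:relaxed}
A relaxed processor satisfies two conditions, where $<_m$ is the order of
Definition~\ref{def:order}.
\begin{enumerate}
\setlength\itemsep{0em}
\item $X<_{pp}Y$ implies $X\le_{ts}Y$ and $X<_{pt}Y$.
\item Let $L$ be a load, and let $S$ be the last store to its address before
it in program order, if there is one. Either $L$ is performed by the L1, after
$S$ if $S$ exists, or $L$ is forwarded from $S$ and $L<_mS$.
\end{enumerate}
\end{definition}

These conditions can be met without knowing $e_i$. As in~\cite{tardis2}, the
processor records the largest offset used by each class of operations, and
sets $\pts_i$ to the maximum over the classes that must come first. It clears
these registers when $\name_i$ changes. This is safe because, by
Lemma~\ref{lem:pin}(b), all its earlier operations then lie in earlier epochs.
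For TSO there is one register for loads and one for stores. A load respects
the first, a store respects both, and a fence waits for buffered stores and
then raises the first to their maximum. A buffered store thus follows the
loads forwarded from it, since $\pts_i$ may be raised while the store waits.

\begin{theorem} \label{thm:relaxed}
For every model of the above form and all $P\ge N+1$ and $W\ge1$, Bounded
Tardis with relaxed processors implements the model.
\end{theorem}

\begin{proof}
By Condition~1, $<_m$ contains $<_{pp}$. Let $L$ and $S$ be as in Condition~2.
Then $S$ is the $<_m$-last of the stores to the address that precede $L$ in
program order. If $L$ is forwarded, $L<_mS$ shows that $S$ also follows every
store that precedes $L$ in $<_m$. So $L$ returns the required value.

Otherwise we apply Theorem~\ref{thm:inv}, which does not assume in-order
commit. Invariants~1 and~2 show that the source of $L$ is the $<_m$-last store
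to the address before $L$. By Invariants~1 and~3, $S$, if it exists, equals or
precedes that source. Again $L$ returns the required value.
\end{proof}

\subsection{Main Memory} \label{sec:mem}

Now let an address be absent from the L2 and held in a main memory without
stamps. As in~\cite{tardis,proof}, each bank keeps one timestamp for all its
absent addresses. Here it is a pair $(\mname,\mts)$, initially $(0,0)$. The
clean block of an absent address is its value in memory with the stamp
$(\mname,\mts,\mts)$. We model a memory access as a transition of the bank.

When the address of the head request is absent, the bank takes the following
steps and serves no other \f{Get} meanwhile. The first three are skipped if it
has a free line.
\begin{enumerate}
\setlength\itemsep{0em}
\item Choose a victim $D$. If it is in $M$, recall it as in \f{Req\_M} and
wait until it is in $S$.
\item If $D.\name\ne\mname$, ask the manager for the value $n$ of $\cur$. This
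query does not change the manager. On receiving $n$, reset each of the two
stamps whose name is not $n$ to name $n$ and offsets $0$.
\item Write the data of $D$ to memory, set $\mts\coloneqq\max(\mts,D.\rts)$
and remove $D$.
\item Install the requested line in $S$ with the stamp $(\mname,\mts,\mts)$.
\end{enumerate}

\begin{theorem}
With main memory, Theorems~\ref{thm:inv}, \ref{thm:sc}, \ref{thm:omega}
and~\ref{thm:relaxed} remain true. Theorem~\ref{thm:live} holds with the
bounds $O(N)$ and $O(m)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:wait} and~\ref{lem:pin} are unaffected. Steps~3 and~4 move
clean blocks, which preserves Lemma~\ref{lem:clean}. They change no name and
lower no offset of any clean block, so they also preserve
Lemma~\ref{lem:horizon}.

Step~2 renames clean blocks that have been neither changed, used nor copied
since the manager replied. The renaming case of Lemma~\ref{lem:horizon}
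applies to each of them. That case used only that $\ep(n)$ never decreases, so
the bank needs no pin. The consistency theorems follow from the four lemmas as
before.

For progress, the proof of Lemma~\ref{lem:head} bounds the recall of the
victim by $7$ time units. The other steps add a constant number of transitions
and messages per head request.
\end{proof}

We do not claim Theorem~\ref{thm:cost} for this extension.

\section{Related Work} \label{sec:related}

The timestamp rules within an epoch are those of Tardis~\cite{tardis}. Clean
blocks and the reduction of SC to timestamp invariants come from~\cite{proof},
and snapshots and the separate load and store timestamps from~\cite{tardis2}.
The rebasing scheme of~\cite{tardis} already uses the facts that the
timestamps of an up-to-date copy may be raised and that a shared copy may be
dropped. It shortens the fields in each line, but relies on a base timestamp
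that does not roll over.

RCC~\cite{rcc} and G-TSC~\cite{gtsc} apply logical leases to GPUs. They handle
overflow by a reset coordinated across the L2 banks, together with flushing of
L1 caches. TSO-CC~\cite{tsocc} broadcasts timestamp resets and uses epoch
identifiers to resolve races with them. In Bounded Tardis, opening an epoch is
one transition of the manager, and only the cache that asked is told. We know
of no earlier correctness proof for a finite-state version of Tardis.

Bounded timestamps have a long history in distributed computing, including the
work of Israeli and Li~\cite{israeli} and Dolev and Shavit~\cite{dolev}. Our
table of pins follows the idea behind traceable use~\cite{dwork}, hazard
pointers~\cite{michael} and the ABA-detecting registers of Aghazadeh and
Woelfel~\cite{aba}: a value that a process has announced is not reused. Unlike
a bounded timestamp system, our protocol never recovers the order of two
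labels from the labels themselves. The counting step in
Theorem~\ref{thm:lower} is closely related to one-shot signal detection, for
which Ellen, Gelashvili, Woelfel and Zhu~\cite{signal} proved that $n+1$
shared values are necessary and sufficient for $n$ readers. Deferring a write
back request until a pending operation has completed is a standard device in
directory protocols~\cite{sorin}.

\section{Conclusion} \label{sec:conclusion}

With a central table of $N+1$ names, Tardis can be made finite-state using
$\log_2N+O(1)$ bits of metadata per line, which is optimal under the lease
property. The resulting protocol is sequentially consistent on an unordered
network and starvation-free under weak fairness. Our overhead bound needs
wider fields than this minimum. The exact trade-off between storage and
overhead remains open, as does the question of whether the central table can
be avoided.

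\end{document}
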